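\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RRR}{\mathbb{R}}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bF}{\mathbf{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\title{On the forecasts that an equitable verification measure can elicit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Equitable scores that are averaged case by case cannot be strictly proper, and the familiar ones reward single-valued forecasts that shift with the local climate. This paper asks which forecasts can be elicited by an arbitrary function of a finite verification sample that is exactly equitable under every climatology.

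For probabilistic forecasts of independent outcomes, the conflict with strict propriety almost entirely disappears. We construct a bounded equitable measure on $n\geq3$ cases for which honest forecasting is the unique optimal strategy unless $n-1$ of the predictive distributions coincide. No proper equitable measure has a smaller set of optimal forecasts, whatever the forecaster believes.

For summaries of a predictive distribution, equitability forces the use of means. A continuous real-valued directive admits a nontrivial consistent equitable measure if and only if it is a nonconstant ratio of expectations, up to relabelling. The expected value is the only such directive that respects changes of origin and scale. A regular vector-valued directive admits such a measure if and only if it determines the direction of a pair of expectations. Quantiles, prediction intervals and all categorical directives admit none, at any sample size.
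\end{abstract}

\section{Introduction}\label{s:intro}

Two requirements have shaped the design of verification scores. The first is that a score should reward the forecast that was requested. For predictive distributions this is \textit{propriety} \citep{gneiting2007strictly}. For other forecasts it is \textit{consistency} with a \textit{directive}, such as `issue the median of your predictive distribution' \citep{murphy1985forecast,gneiting2011making}. The second requirement is \textit{equitability}: constant and random forecasts should all have the same expected score \citep{gandin1992equitable}. It underlies the SEEPS score for precipitation \citep{rodwell2010new}.

The two requirements have proved difficult to combine. \citet{jolliffe2008proper} showed that smooth proper scoring rules for binary events are not equitable. \citet{ben2018diagonal} found a proper equitable score and asked whether it is strictly proper. \citet{taggart2026equitable} answered this in the negative for a large family, the generalized diagonal scores. Building on \citet{ben2021verification}, they also showed that the optimal single-valued forecasts for this family are points where the predictive and climatological distribution functions cross. In one of their examples, a single predictive distribution yields optimal precipitation forecasts ranging from 0~mm to 11.6~mm as the climate varies.

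These results concern scores that are computed for each case and then averaged. Many verification measures are not averages. Examples include the area under the ROC curve and most statistics of a contingency table, and \citet{hogan2010equitability} argued that equitability should be understood in this wider setting. It is therefore unclear which of the defects above belong to equitability, and which belong to averaging.

This paper separates the two. We allow any function of $n$ forecasts and $n$ observations that has finite expectations, and we ask that it be equitable whatever the climatology. The contributions, summarized in Table~\ref{tab:summary}, are as follows.
\begin{itemize}
\item We construct an equitable measure for predictive distributions that is strictly proper outside an explicit degenerate set, and prove that neither this set nor the set of optimal forecasts on it can be reduced (Theorem~\ref{thm:proper}). Three cases are necessary and sufficient.
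\item We determine all continuous real-valued directives that are compatible with equitability (Theorem~\ref{thm:scalar}), and obtain a characterization of the expected value (Corollary~\ref{cor:mean}).
\item We show that no categorical directive is compatible with equitability (Theorem~\ref{thm:categorical}).
\item We determine all compatible vector-valued directives, in every dimension, under regularity conditions on the directive (Theorem~\ref{thm:vector}).
\item We show that quantiles can be elicited from two cases if equitability is required only for a specified climatology (Proposition~\ref{prop:known}).
\end{itemize}

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\centering\small
\begin{tabular}{|l|l|}
\hline
forecast type & nontrivial consistent measure, equitable for every climatology \\
\hline
predictive distribution & exists; strict unless $n-1$ of the $n$ distributions coincide \\
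single-valued (continuous) & exists exactly for nonconstant generalized means \\
vector-valued (regular) & exists exactly when the directive contains a mean \\
categorical & never exists \\
\hline
\end{tabular}
\caption{Directives that can be verified equitably.}
\label{tab:summary}
\end{table}

The closest earlier result on measures that are not averages is due to \citet{byrne2016note}. He showed that, for binary outcomes, the Mann--Whitney statistic is proper, as is the area under the ROC curve when the outcomes are independent. These statistics elicit only the ranking of the forecast probabilities. \citet{hartline2025perfectly} construct truthful measures of calibration under the same independence assumption. Our constructions borrow two devices from peer prediction: contrasting different cases so that uninformed reports score zero \citep{dasgupta2013crowdsourced}, and multiplying statistics computed on disjoint cases \citep{kong2020dominantly}. In that literature, \citet{zheng2021limits} study what can be elicited when outcomes are not observed, while \citet{aznag2026sample} and \citet{kong2026limits} exploit the polynomial form of an expected score to study measures that cannot be improved by garbling the reports. To our knowledge, the directives compatible with equitability have not previously been determined.

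Sections~\ref{s:setting} and~\ref{s:equitability} give the framework, Sections~\ref{s:prob}--\ref{s:vector} state the results, and Section~\ref{s:discussion} discusses their implications and limits. All proofs are in the appendix.

\section{Mathematical setting and notation}\label{s:setting}

Observations take values in a Borel set $I\subseteq\RRR$, typically an interval or a finite set of categories. Throughout, $\cP$ is a convex class of probability distributions on $I$ with at least two members. Distributions are identified with their cumulative distribution functions (CDFs), and $\delta_y$ is the distribution concentrated at $y$.

Forecasts take values in a set $\cF$. A \textit{directive} is a map $T:\cP\to\cF$. For a set-valued functional we fix a selection, such as the lower quantile $F^{-1}(\alpha)=\min\{z:F(z)\geq\alpha\}$.

There are $n$ forecast cases. The forecaster believes that the outcomes $Y_1,\dots,Y_n$ are independent with distributions $\bF=(F_1,\dots,F_n)\in\cP^n$, and issues $\bx=(x_1,\dots,x_n)\in\cF^n$ without seeing any of them. We write $T(\bF)=(T(F_1),\dots,T(F_n))$.

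A \textit{verification measure} on $n$ cases is a function $M:\cF^n\times I^n\to\RRR$ for which
\[
\bar M(\bx,\bF)=\int M(\bx,\by)\,\dd F_1(y_1)\cdots\dd F_n(y_n)
\]
exists and is finite for all $\bx$ and $\bF$. Measures are positively oriented, so $\bx$ is \textit{optimal} for $\bF$ if it maximizes $\bar M(\,\cdot\,,\bF)$. No continuity, symmetry or invariance of $M$ is assumed.

\section{Equitability and consistency over several cases}\label{s:equitability}

\begin{defn}
Let $M$ be a verification measure. We call $\bF$ a \textit{tie} if $\bar M(\bx,\bF)$ does not depend on $\bx$. The measure is \textit{equitable with respect to $G$} if $(G,\dots,G)$ is a tie, and \textit{universally equitable} if this holds for every $G$ in $\cP$. It is \textit{trivial} if every $\bF$ is a tie.
\end{defn}

When $n=1$, equitability with respect to $G$ is Definition~1 of \citet{taggart2026equitable}. Universal equitability is in the spirit of \citet{hogan2010equitability}: it holds exactly in a finite sample and requires no external climatology. It is satisfied whenever the average of $M(\bx,\by)$ over all rearrangements of $\by$ is zero. An example is the Peirce skill score computed from the sample contingency table, set to zero when it is undefined.

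\begin{defn}
A measure $M$ is \textit{consistent} for $T$ if $T(\bF)$ is optimal for every $\bF$ in $\cP^n$. It is \textit{proper} if $\cF=\cP$ and it is consistent for the identity map.
\end{defn}

Thus a measure is consistent for some directive precisely when there is a single rule that turns the predictive distribution for a case into an optimal forecast, without reference to the other cases.

All of our constructions have the same form. Call $M$ \textit{absolutely consistent} for $T$ if $|\bar M(\bx,\bF)|\leq\bar M(T(\bF),\bF)$ for all $\bx$ and $\bF$. Given a measure $D$ on $r<n$ cases and a measure $R$ on one case, define their \textit{product} on $n$ cases by
\begin{equation}\label{eq:product}
M(\bx,\by)=\frac{(n-r-1)!}{n!}\sum D\big((x_{i_1},\dots,x_{i_r}),(y_{i_1},\dots,y_{i_r})\big)\,R(x_k,y_k),
\end{equation}
where the sum is over all ordered tuples $(i_1,\dots,i_r,k)$ of distinct indices.

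\begin{prop}\label{prop:product}
Suppose that $D$ and $R$ are absolutely consistent for $T$. Let $\Delta_k(\bF)$ be the average of the optimal expected value of $D$ over the ordered $r$-tuples of distinct cases other than $k$. Then the product $M$ is consistent for $T$, and
\begin{equation}\label{eq:regret}
\bar M(T(\bF),\bF)-\bar M(\bx,\bF)\geq\frac1n\sum_{k=1}^n\Delta_k(\bF)\Big(\bar R(T(F_k),F_k)-|\bar R(x_k,F_k)|\Big).
\end{equation}
If $\bar D(\,\cdot\,,(G,\dots,G))=0$ then $\bar M(\,\cdot\,,(G,\dots,G))=0$.
\end{prop}

In words, the accuracy of each forecast is weighted by the discrimination shown in the other cases.

\section{Equitable measures for probabilistic forecasts}\label{s:prob}

Let $\cF=\cP$. Fix a probability measure $\nu$ on $\RRR$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. We assume that $\|F-F'\|>0$ for distinct CDFs $F$ and $F'$ in $\cP$, as is the case whenever $\nu$ has a positive density. Define
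\begin{equation}\label{eq:DR}
D\big((x_1,x_2),(y_1,y_2)\big)=\Big\langle\frac{x_1-x_2}{\|x_1-x_2\|},\,\delta_{y_1}-\delta_{y_2}\Big\rangle,
\qquad
R(x,y)=1-\|x-\delta_y\|^2,
\end{equation}
with $D=0$ when $x_1=x_2$. Here $1-R$ is the threshold-weighted continuous ranked probability score \citep{matheson1976scoring}. For $n\geq3$, let $M_\nu$ be the product of $D$ and $R$. It takes values in $[-1,1]$.

\begin{thm}\label{thm:proper}
\leavevmode
\begin{enumerate}
\item[(i)] The measure $M_\nu$ is universally equitable and proper. Moreover,
\[
\bar M_\nu(\bF,\bF)-\bar M_\nu(\bx,\bF)\geq\frac1n\sum_{k=1}^n\Delta_k(\bF)\,\|x_k-F_k\|^2,
\]
where $\Delta_k(\bF)$ is the mean of $\|F_i-F_j\|$ over pairs of distinct cases other than $k$. Hence $\bF$ is the only optimal forecast unless $n-1$ of its entries coincide.
\item[(ii)] Let $M$ be any proper, universally equitable measure on $n\geq1$ cases. If $n-1$ entries of $\bF$ coincide, then $\bF$ is not the only optimal forecast. In particular, if $n\leq2$ then the optimal forecast is never unique.
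\item[(iii)] If $M$ is as in (ii) and $n\geq3$, then for every $\bF$, each forecast that is optimal under $M_\nu$ is optimal under $M$.
\end{enumerate}
\end{thm}

So $M_\nu$ is as strictly proper as universal equitability permits. When forecast systems are compared over randomly drawn cases, the only exception left is the one that equitability itself demands.

\begin{cor}\label{cor:system}
Let $(Z_i,Y_i)$, $1\leq i\leq n$, be independent copies of $(Z,Y)$, and let $F_Z\in\cP$ be the conditional distribution of $Y$ given the information $Z$. A measurable forecast system $x$ issues $x(Z_i)$ in case $i$. If $x(Z)$ is independent of $Y$, then its expected value of $M_\nu$ is zero. In general, its expected value falls short of that of the ideal system $F_Z$ by at least
\[
\EEE\|F_{Z_1}-F_{Z_2}\|\cdot\EEE\|x(Z)-F_Z\|^2.
\]
Unless $Z$ is independent of $Y$, the ideal system is therefore the almost surely unique maximizer.
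\end{cor}

For outcomes in $\{0,1\}$, concentrate $\nu$ at $0$ and identify a forecast with its probability $x$ of the event. Each term in \eqref{eq:product} is then $\sgn(x_i-x_j)(y_i-y_j)(1-(x_k-y_k)^2)$, and in the setting of Corollary~\ref{cor:system},
\[
\EEE M_\nu=2p(1-p)\,(2\,\mathrm{AUC}-1)\,(1-\mathrm{BS}).
\]
Here $p$ is the base rate, AUC is the area under the population ROC curve, and BS is the expected Brier score.

\section{Equitable measures for single-valued forecasts}\label{s:single}

Given functions $a$ and $b$ on $I$ that are integrable under every member of $\cP$, write
\[
u(y)=(a(y),b(y)),\qquad \pi(F)=\big(\EEE_Fa(Y),\,\EEE_Fb(Y)\big).
\]

\begin{defn}
A directive $T:\cP\to\RRR$ is a \textit{generalized mean} if $a$ and $b$ can be chosen so that $\EEE_Fb(Y)\geq0$, $\pi(F)\neq0$ and
\[
T(F)=g\left(\frac{\EEE_Fa(Y)}{\EEE_Fb(Y)}\right)\qquad\forall F\in\cP,
\]
where $g$ is strictly increasing on the set of ratios attained in $[-\infty,\infty]$.
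\end{defn}

Examples are the expected value, the probability of an event, and the expected precipitation given that precipitation occurs. We call $T$ \textit{continuous} if $t\mapsto T((1-t)F+tF')$ is continuous on $[0,1]$ whenever $F,F'\in\cP$.

\begin{thm}\label{thm:scalar}
For a continuous directive $T:\cP\to\RRR$, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $n$, a nontrivial universally equitable measure on $n$ cases is consistent for $T$.
\item[(b)] $T$ is a nonconstant generalized mean.
\item[(c)] $T$ is nonconstant, and for every $n\geq3$ there is a universally equitable measure, consistent for $T$, under which $T(\bF)$ is the only optimal forecast unless $n-1$ of its entries coincide.
\end{enumerate}
\end{thm}

The measure in (c) is explicit. For $x=T(F)$, let $e(x)$ be the unit vector in the direction of $\pi(F)$, and put $e(x)=0$ if $x\notin T(\cP)$. Take the product of
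\begin{equation}\label{eq:DR mean}
D=\sgn\det\big(e(x_1),e(x_2)\big)\,\det\big(u(y_1),u(y_2)\big)
\qquad\text{and}\qquad
R=e(x)\cdot u(y).
\end{equation}
For the expected value, these are $D=\sgn(x_1-x_2)(y_1-y_2)$ and $R=(1+xy)/\sqrt{1+x^2}$.

The substance of the theorem is that (a) implies (b). We show that equitability and consistency together force each level set of $T$ to lie in a hyperplane, and that the hyperplane through $G$ has an equation which is polynomial in $G$. This can happen only if all the hyperplanes belong to a single pencil.

It is natural to ask that a directive for temperature give the same forecast in Celsius as in Fahrenheit. This leaves one possibility.

\begin{cor}\label{cor:mean}
Suppose that $I=\RRR$, and that $\cP$ contains every $\delta_y$ and is closed under the maps $y\mapsto cy+h$ with $c>0$. Let $T$ be a continuous directive that commutes with these maps. Then a nontrivial universally equitable measure is consistent for $T$ if and only if $T$ is the expected value.
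\end{cor}

In particular, every expectile other than the mean is excluded.

\subsection{Equitability for a specified climatology}

If the climatology is supplied, as it is for SEEPS, then more directives become available. Suppose that $G(\theta)=\alpha\in(0,1)$, let $g:\RRR\to[0,1]$ be continuous and strictly increasing, and define
\[
D(x,y)=(2\cdot\one\{x>\theta\}-1)(\alpha-\one\{y\leq\theta\}),\qquad
R(x,y)=1-(\one\{y<x\}-\alpha)(g(x)-g(y)).
\]
Up to equivalence, $D$ is the elementary score from which \citet{taggart2026equitable} build the generalized diagonal score.

\begin{prop}\label{prop:known}
For $n\geq2$, the product of $D$ and $R$ is equitable with respect to $G$ and consistent for the $\alpha$-quantile. If $F_i(\theta)\neq\alpha$ for some $i\neq k$, then the $k$th entry of every optimal forecast is an $\alpha$-quantile of $F_k$.
\end{prop}

\section{Equitable measures for categorical and vector-valued forecasts}\label{s:vector}

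Equitability was introduced for categorical forecasts. Here the answer is negative, with no assumption on the directive.

\begin{thm}\label{thm:categorical}
Suppose that either
\begin{enumerate}
\item[(i)] $T$ takes at most countably many values; or
\item[(ii)] $\cP$ contains $\delta_y$ for every $y$ in $I$, and $T$ takes at most countably many values on the distributions supported by any given finite set.
\end{enumerate}
Then every universally equitable measure that is consistent for $T$ is trivial.
\end{thm}

By (i), no nontrivial universally equitable statistic of a contingency table is consistent with any fixed rule for choosing a category, such as issuing a warning above a probability threshold. Part (ii) covers the mode, the median and every finite collection of quantiles.

We next consider vectors of summaries, on classes $\cP$ that need not contain discrete distributions.

\begin{defn}\label{def:regular}
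Let $\cF\subseteq\RRR^d$ be open and connected. A directive $T:\cP\to\cF$ is \textit{regular} if there is a function $V:\cF\times I\to\RRR^d$ whose expectation $V(x,F)=\EEE_FV(x,Y)$ is real analytic in $x$, with Jacobian matrix $H(x,F)$, and the following conditions hold.
\begin{enumerate}
\item[(R1)] $V(x,F)=0$ if and only if $x=T(F)$.
\item[(R2)] $H(T(F),F)$ is symmetric and positive definite for every $F$ in $\cP$.
\item[(R3)] For every $x$ in $\cF$, the origin is an interior point of $\{V(x,F):F\in\cP\}$.
\end{enumerate}
\end{defn}

Condition (R2) holds when $V$ is the gradient of a loss whose expectation has a nondegenerate minimum at $T(F)$. Condition (R3) is the richness assumption of \citet{fissler2016higher}.

\begin{defn}
A directive $T$ \textit{contains a mean} if there are integrable functions $a$ and $b$ such that $\pi(\cP)$ spans $\RRR^2$, and a map $e:\cF\to\RRR^2$ such that $\pi(F)=|\pi(F)|\,e(T(F))$ for every $F$ in $\cP$.
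\end{defn}

That is, the forecast determines the direction of a pair of expectations. When $b>0$, this says that a nonconstant generalized mean can be read off from the forecast. The definition also covers the circular mean of a wind direction.

\begin{thm}\label{thm:vector}
Let $T$ be a regular directive. A nontrivial universally equitable measure that is consistent for $T$ exists for some $n$ if and only if $T$ contains a mean. In that case one exists for $n=2$.
\end{thm}

For example, let $\cP$ be the class of finite mixtures of normal distributions. A vector of quantiles at distinct levels is regular, with $V_j(x,y)=\one\{y\leq x_j\}-\alpha_j$. So is the pair formed by the $\alpha$-quantile and the expected value above it, with
\[
V(x,y)=\Big(\one\{y\leq x_1\}-\alpha,\;x_2-x_1-\frac{\max(y-x_1,0)}{1-\alpha}\Big).
\]
Neither contains a mean. If it did, then for each $x$ some nonzero combination of $a$ and $b$ would have zero expectation on the level set of $x$. By (S3) in the appendix, it would agree almost everywhere with a combination of the components of $V(x,\cdot)$. Any three functions obtained in this way would be linearly dependent, although their jumps or kinks can be placed at different points. By contrast, any directive that includes a nonconstant expected value as one component contains a mean.

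\section{Discussion}\label{s:discussion}

\subsection{Equitability and dependence on climate}

In the first experiment of \citet{taggart2026equitable}, a weather system with predictive mean 2.9~mm passes over nine locations with different climates. Suppose that each location is verified over its own sample of cases, using the product of \eqref{eq:DR mean} for the expected value. The measure is equitable at every location. The optimal forecast for the weather system is 2.9~mm at all nine, and is unique provided that the predictive means for the other cases are not all equal. Climate-dependent optimal forecasts are therefore not a necessary consequence of equitability.

Those authors suggest the expected value as a directive for precipitation, on grounds such as additivity, in place of equitable scoring. Corollary~\ref{cor:mean} shows that equitability itself leads to the same directive.

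\subsection{The role of independence}

Our impossibility results demand consistency only for independent outcomes, so they apply equally when more is demanded. Our constructions need independence, given the forecaster's information, only within each tuple in \eqref{eq:product}. The sum can be restricted to cases that are well separated in space or time, with a corresponding change to $\Delta_k$.

Some such assumption is necessary for strictness. Suppose that $M$ is equitable with respect to $G$, and that the true marginal distributions are an optimal forecast under every joint distribution. The law $F_1\otimes\dots\otimes F_n$ has the same optimal forecasts as its equal mixture with $G\otimes\dots\otimes G$. Hence the forecasts $(F_i+G)/2$ are optimal for $\bF$.

It also matters that forecasts cannot be adapted to outcomes already seen in the sample. Otherwise comparisons between cases can be gamed \citep[Section~5]{byrne2016note}.

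\subsection{Summary and recommendations}

\begin{enumerate}
\item Statements that equitability precludes strict propriety should be confined to scores averaged case by case, or to the degenerate beliefs identified in Theorem~\ref{thm:proper}.
\item If a measure for single-valued forecasts is to be equitable without an external climatology, the requested forecast should be a generalized mean.
\item For quantile and categorical forecasts, one must supply a climatology, relax exact equitability or consistency, or accept optimal forecasts that depend on the other cases. No choice of formula avoids this.
\end{enumerate}
We have not studied the sampling variability of the product measures on operational data, nor determined how far the regularity assumed in Theorem~\ref{thm:vector} can be weakened.

\appendix
\section{Proofs of results}

\subsection{The constructions}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
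By independence, each term of \eqref{eq:product} has expectation $\bar D\cdot\bar R(x_k,F_k)$. If $\kappa\geq0$ is the optimal expected value of the first factor, this is at most $\kappa|\bar R(x_k,F_k)|$, and it equals $\kappa\bar R(T(F_k),F_k)$ when $\bx=T(\bF)$. Averaging gives \eqref{eq:regret}, whose right-hand side is nonnegative. The last assertion follows from the same factorization.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
For the measures \eqref{eq:DR},
\[
\bar D=\Big\langle\frac{x_1-x_2}{\|x_1-x_2\|},F_1-F_2\Big\rangle,\qquad
0\leq\bar R(x,F)=\bar R(F,F)-\|x-F\|^2,
\]
and $\bar R(F,F)=1-\int F(1-F)\,\dd\nu\geq3/4$. By the Cauchy--Schwarz inequality, $D$ is absolutely consistent with optimal value $\|F_1-F_2\|$. Proposition~\ref{prop:product} gives (i), since $\Delta_k(\bF)=0$ only if all entries other than the $k$th coincide.

Let $M$ be as in (ii). If all entries of $\bF$ coincide then every forecast is optimal, and (ii) and (iii) are clear. If no $n-1$ entries coincide, then (iii) follows from (i) and the propriety of $M$. After reordering, it remains to treat $\bF=(F,G,\dots,G)$ with $F\neq G$. Suppose that $c>0$ and that $G+c(F-G)\in\cP$, and put $\bF_c=(G+c(F-G),G,\dots,G)$. Then
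\[
\bar M(\bx,\bF_c)=c\,\bar M(\bx,\bF)+(1-c)\,\bar M(\bx,(G,\dots,G)),
\]
and the last term does not depend on $\bx$. So $\bF_c$ and $\bF$ have the same optimal forecasts, which include $\bF_c$. Taking $c=1/2$ proves (ii).

Now let $\bx$ be optimal for $\bF$ under $M_\nu$. Since $\Delta_k(\bF)>0$ for $k\geq2$, part (i) gives $x_2=\dots=x_n=G$. Honest forecasting maximizes the expectation of each term of \eqref{eq:product} separately, so $\bx$ must do so too. For the term $(1,2,3)$, this forces equality in the Cauchy--Schwarz inequality, so $x_1-G=c(F-G)$ in $L^2(\nu)$ for some $c>0$. One of $x_1$ and $F$ is then equal in $L^2(\nu)$ to a mixture of the other with $G$, so the identity holds between distributions. Thus $\bx=\bF_c$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:system}]
If $x(Z)$ is independent of $Y$, then $\EEE D=0$ by symmetry in $Y_1$ and $Y_2$, and $\EEE M_\nu=\EEE D\cdot\EEE R=0$. For the bound, apply Theorem~\ref{thm:proper}(i) conditionally on $Z_1,\dots,Z_n$, and note that $\Delta_k$ is independent of $Z_k$. The first factor of the bound vanishes only if $F_Z$ is almost surely constant.
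\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Since $F^{-1}(\alpha)\leq\theta$ if and only if $F(\theta)\geq\alpha$, the measure $D$ is absolutely consistent with optimal value $|\alpha-F(\theta)|$, and $\bar D(\,\cdot\,,G)=0$. The measure $R$ is nonnegative, and the maximizers of $\bar R(\,\cdot\,,F)$ are exactly the $\alpha$-quantiles of $F$ \citep[Theorem~9]{gneiting2011making}. Apply Proposition~\ref{prop:product} with $r=1$.
\end{proof}

\subsection{Two general lemmas}

Let $E$ be the vector space of signed measures spanned by $\cP$, and let $C=\{cF:c>0,\,F\in\cP\}$, so that $E=C-C$. Extend $T$ to $C$ by $T(cF)=T(F)$, and write $C_m=\{F\in C:T(F)=m\}$. Each $\bar M(\bx,\cdot\,)$ extends to a multilinear form on $E^n$.

By a \textit{polynomial} of degree $r$ on a vector space we mean the restriction of an $r$-linear form to the diagonal. Two facts follow by restricting to finite-dimensional subspaces. A polynomial that vanishes on a convex cone vanishes on its span. A nonzero polynomial of degree $r$ vanishes on at most $r$ hyperplanes through the origin.

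\begin{lem}\label{lem:leading}
Suppose that $M$ is nontrivial, universally equitable and consistent for $T$. Then there are functions $v_\bx:E\times E\to\RRR$, indexed by $\bx$ in $\cF^n$, which are linear in the first argument and polynomial in the second, such that:
\begin{enumerate}
\item[(i)] at least one $v_\bx$ is identically zero, and at least one is not identically zero on $\cP\times\cP$;
\item[(ii)] $v_\bx(F,G)=0$ whenever $F,G\in C$ and $T(F)=T(G)$;
\item[(iii)] for $F,G\in C$, the maximum of $v_\bx(F,G)$ over $\bx$ is attained at an index that depends only on $T(F)$ and $T(G)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $r$ be the largest number of equal entries in a tuple that is not a tie. The hypotheses give $1\leq r\leq n-1$. After reordering the cases, write such a tuple as $(F_0,\mathbf{Q},G_0,\dots,G_0)$, where $G_0$ occupies the last $r$ places and $\mathbf{Q}$ lists the other $n-r-1$ entries. Keep $\mathbf{Q}$ fixed, choose any $\bx^0$, and define
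\[
v_\bx(F,G)=\bar M\big(\bx,(F,\mathbf{Q},G,\dots,G)\big)-\bar M\big(\bx^0,(F,\mathbf{Q},G,\dots,G)\big).
\]
Part (i) is immediate, and (iii) follows from consistency.

For (ii), we may assume that $F,G\in\cP$. Let $m=T(F)=T(G)$ and $G'=(F+G)/2$. The tuple $(G',\mathbf{Q},G',\dots,G')$ has at least $r+1$ equal entries and is therefore a tie. Put $\bx^*=(m,T(\mathbf{Q}),m,\dots,m)$. For any $\bx$, the multilinear form $\bar M(\bx^*,\cdot\,)-\bar M(\bx,\cdot\,)$ vanishes at this tuple. Its value there is the average of the $2^{r+1}$ values obtained by replacing each displayed $G'$ by $F$ or by $G$. All of these are nonnegative by consistency, so all are zero. In particular, $(F,\mathbf{Q},G,\dots,G)$ is a tie.
\end{proof}

Whenever Lemma~\ref{lem:leading} applies, $v$ denotes a fixed member of the family, and $F_0,G_0\in\cP$ satisfy $v(F_0,G_0)\neq0$.

\begin{proof}[Proof of Theorem~\ref{thm:categorical}]
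Suppose that $M$ is nontrivial, and let $G_t=(1-t)G_0+tF_0$. Under (i), $T(G_t)$ is constant on some infinite set $A\subseteq[0,1]$. Then $v(G_s,G_t)$ is an ordinary polynomial in $(s,t)$ that vanishes on $A\times A$, and hence everywhere. This contradicts $v(F_0,G_0)\neq0$.

Under (ii), nontriviality implies that $M(\,\cdot\,,\by)$ is nonconstant for some $\by$. So $M$ remains nontrivial on the class of distributions supported by $\{y_1,\dots,y_n\}$, to which (i) applies.
\end{proof}

The next lemma is a version of the classical fact that an algebraic one-parameter family of hyperplanes, with one member through a general point, is a pencil.

\begin{lem}\label{lem:pencil}
Let $E'$ be a real vector space, and let $v:E'\times E'\to\RRR$ be linear in the first argument and polynomial in the second. Let $\mathcal{L}$ be an infinite set of pairwise nonproportional, nonzero linear functionals on $E'$. Suppose that, for each $\ell$ in $\mathcal{L}$, the functional $v(\,\cdot\,,G)$ is a multiple of $\ell$ for every $G$ in $\ker\ell$, and is nonzero for at least one such $G$. Then $\mathcal{L}$ spans a space of dimension two.
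\end{lem}

\begin{proof}
Fix $\ell_0$ in $\mathcal{L}$. On $\ker\ell_0$ we have $v(\,\cdot\,,G)=c(G)\ell_0$ for a nonzero polynomial $c$. For any other $\ell$ in $\mathcal{L}$, the polynomial $c$ vanishes on $\ker\ell\cap\ker\ell_0$, since there $v(\,\cdot\,,G)$ is a multiple of both functionals. These intersections are hyperplanes in $\ker\ell_0$, so only finitely many of them are distinct. Hence infinitely many members of $\mathcal{L}$ lie in one two-dimensional space $\Pi$.

If $F$ is annihilated by $\Pi$, then $v(F,\cdot\,)$ vanishes on the kernels of all these members, and so vanishes identically. It follows that $v(\,\cdot\,,G)\in\Pi$ for every $G$, whence $\mathcal{L}\subseteq\Pi$.
\end{proof}

\subsection{Single-valued directives}

The following separation argument is familiar in the theory of elicitation \citep{lambert2008eliciting,steinwart2014elicitation}.

\begin{lem}\label{lem:level}
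Suppose that $T:\cP\to\RRR$ is continuous, that $m$ is interior to the interval $T(\cP)$, and that a nonzero linear functional $\ell$ on $E$ vanishes on $C_m$. Then $C_m$ spans $\ker\ell$. Moreover, $\ell$ is strictly positive on one of the sets $\{T>m\}$ and $\{T<m\}$, and strictly negative on the other. In particular, $C_m=C\cap\ker\ell$ is convex.
\end{lem}

\begin{proof}
If $T(F)<m<T(F')$, then a mixture of $F$ and $F'$ with positive weights lies in $C_m$. So $F$ is a negative multiple of $F'$ modulo $\spn C_m$. Since this holds for every such pair, $\spn C_m$ has codimension at most one, and the assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Assume (b). The convex set $\pi(\cP)$ omits the origin, so no two of its members have opposite directions. The measures \eqref{eq:DR mean} are absolutely consistent. The optimal value of $\bar D$ is $|\det(\pi(F_1),\pi(F_2))|$, which is zero exactly when $T(F_1)=T(F_2)$. Also $|\bar R(x,F)|<|\pi(F)|=\bar R(T(F),F)$ whenever $x\neq T(F)$. Proposition~\ref{prop:product} gives (c). A nonconstant continuous directive takes at least three values, so (c) implies (a).

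Assume (a). By Lemma~\ref{lem:leading}(ii), $T$ is nonconstant. Let $\mathcal{M}$ be the set of interior points $m$ of $T(\cP)$ such that $v(\,\cdot\,,G)\neq0$ for some $G$ in $C_m$, and let $\ell_m$ be one such functional. On any segment in $\cP$ that starts at $G_0$, the functional $v(\,\cdot\,,G)$ is zero for only finitely many $G$. By the intermediate value theorem, $\mathcal{M}$ is dense in $T(\cP)$.

By Lemmas~\ref{lem:leading}(ii) and~\ref{lem:level}, $C_m=C\cap\ker\ell_m$ for $m$ in $\mathcal{M}$, so the $\ell_m$ are pairwise nonproportional. Since $v$ vanishes on $C_m\times C_m$, it vanishes on $\ker\ell_m\times\ker\ell_m$. Lemma~\ref{lem:pencil} shows that the $\ell_m$ span a two-dimensional space. Take two of them, $A$ and $B$, as a basis. By Fubini's theorem and the definition of $v$, they have the form $A(F)=\EEE_Fa(Y)$ and $B(F)=\EEE_Fb(Y)$. The map $\pi=(A,B)$ does not vanish on $C$, since distinct level sets are disjoint.

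We claim that $T(F)=T(F')$ if and only if $\pi(F)$ and $\pi(F')$ have the same direction. If $T(F)\neq T(F')$, choose $m$ in $\mathcal{M}$ strictly between these values. Then $\ell_m$ has opposite signs at $F$ and $F'$, so the directions differ.

Conversely, suppose that $T(F)=T(F')=m$ and that the directions differ. They cannot be opposite, so $\pi(F)$ and $\pi(F')$ are linearly independent. Let $C'$ be the convex cone of all $G$ in $C$ for which $\pi(G)$ is a combination of these two vectors with strictly positive coefficients. It spans $E$, since it contains $F+F'+\varepsilon Q$ for every $Q$ in $\cP$ and all small $\varepsilon\geq0$. Each $\ell_{m'}$ with $m'\neq m$ has the same sign throughout $C'$ as at $F$. The density of $\mathcal{M}$ therefore gives $C'\subseteq C_m$. But then $v$ vanishes on $C'\times C'$, and hence identically. This contradiction proves the claim.

The convex set $\pi(\cP)$ lies in a closed half-plane through the origin, so after a change of basis $B\geq0$ on $\cP$. By the claim, $T=g(A/B)$ for an injective function $g$. On a segment whose endpoints have different ratios, $A/B$ is continuous and strictly monotone, so $T$ is continuous and injective, and hence strictly monotone. Thus $g$ is strictly monotone on every closed subinterval of its domain, and so on the whole domain. Changing the sign of $a$ if necessary gives (b).
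\end{proof}

The last step of the next proof is a functional equation of the type studied by \citet{aczel1963verallgemeinerte}.

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Sufficiency follows from Theorem~\ref{thm:scalar}. For necessity, that theorem shows that $T$ is a generalized mean, and equivariance gives $T(\delta_y)=y$. Put $f_m(y)=\det(e(m),u(y))$ and $f=f_0$, so that $T(F)=m$ if and only if $\EEE_Ff_m(Y)=0$. By Lemma~\ref{lem:level}, $f$ vanishes only at $0$ and has constant, opposite signs on the two half-lines.

For $c>0$, equivariance shows that $f(c(Y-m))$ has zero expectation on $C_m$. By Lemma~\ref{lem:level} and evaluation at point masses, $f(c(\,\cdot-m))$ is a multiple of $f_m$. Thus all translates of $f$ lie in $\spn\{a,b\}$, and $f(cy)=\kappa(c)f(y)$ for a positive, measurable, multiplicative function $\kappa$. Hence $f(y)=c_\pm|y|^p$ on the two half-lines for some real $p$.

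The functions $f(\,\cdot-1)$ and $f(\,\cdot-2)$ have different zeros, so they are independent and $f$ is a combination of them. Therefore $f$ is analytic near $0$, which forces $f(y)=c_+y^p$ with $p$ a positive integer. Its translates span a space of dimension $p+1$, so $p=1$. Thus $f_m$ is a nonzero multiple of $y-m$.
\end{proof}

\subsection{Vector-valued directives}

If $T$ contains a mean, then the measure $D$ of \eqref{eq:DR mean} is universally equitable and absolutely consistent, with optimal value $|\det(\pi(F_1),\pi(F_2))|$. This is positive for some $F_1$ and $F_2$, whereas equal forecasts score zero. So $D$ is nontrivial, which proves one half of Theorem~\ref{thm:vector}. From now on, assume that $T$ is regular and that Lemma~\ref{lem:leading} applies.

\paragraph{Sections.} We write $m$ for points of $\cF$. Extend $V(m,\cdot\,)$ and $H(m,\cdot\,)$ linearly to $E$, and let $L_m=\ker V(m,\cdot\,)$. Then $C_m=C\cap L_m$ by (R1), and $V(m,C)=\RRR^d$ by (R3). A \textit{section} is an analytic map $m\mapsto s(m)\in L_m$ with values in a finite-dimensional subspace of $E$. Differentiating $V(m,s(m))=0$ in a direction $z$ gives
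\begin{equation}\label{eq:section}
V(m,\partial_zs)=-H(m,s(m))\,z.
\end{equation}

By (R3), every point of $\cF$ is the centre of a ball $U$ for which there are $Q_0,\dots,Q_d$ in $\cP$ whose images under $V(m,\cdot\,)$ are the vertices of a simplex with the origin in its interior, for all $m$ in $U$. The barycentric coordinates of the origin give a section $\sigma(m)=\sum_ic_i(m)Q_i\in C_m$ with every $c_i(m)>0$. We record four facts.
\begin{enumerate}
\item[(S1)] For $m$ in $U$, each $s$ in $L_m$ extends to a section $s(\cdot)$ on $U$. Indeed, subtract from $s$ the unique combination of $Q_1,\dots,Q_d$ that has the same image under $V(m',\cdot\,)$.
\item[(S2)] If $s\in C_m$, there is a constant $c$ such that $s(m')+\gamma\sigma(m')\in C_{m'}$ whenever $m'$ is near $m$ and $\gamma\geq c|m'-m|$. This holds because the coefficients subtracted in (S1) are $O(|m'-m|)$.
\item[(S3)] $C_m$ spans $L_m$. To see this, write $s\in L_m$ as $s_1-s_2$ with $s_1,s_2\in C$, and add to both an element $s_3$ of $C$ with $V(m,s_3)=-V(m,s_1)$. Consequently, a linear functional that vanishes on $C_m$ equals $\xi\cdot V(m,\cdot\,)$ for a unique $\xi$ in $\RRR^d$, and $H(m,s)$ is symmetric for all $s$ in $L_m$.
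\item[(S4)] $T$ is continuous on the intersection of $C$ with any finite-dimensional subspace, by (R1), (R2) and the implicit function theorem.
\end{enumerate}

\paragraph{Principal spaces.} Put $H_m=H(m,\sigma(m))$. Orthogonality at $m$ will refer to the inner product $\xi^\top H_m\xi'$. A \textit{principal space} at $m$ is a nonzero subspace of the form
\[
\{\xi\in\RRR^d:H(m,s)\xi=\beta(s)H_m\xi\text{ for all }s\in L_m\},
\]
where $\beta$ is a linear functional on $L_m$, necessarily with $\beta(\sigma(m))=1$. These are the joint eigenspaces of the self-adjoint operators $H_m^{-1}H(m,s)$. They are mutually orthogonal, but need not span $\RRR^d$.

After replacing $U$ by a smaller ball inside it, we may assume that the principal spaces form analytic bundles $\Xi_1(m),\dots,\Xi_q(m)$ on $U$. Indeed, near a point where the span of these operators has maximal dimension, finitely many sections generate it. On a smaller open set, each of the corresponding operators has a constant number of distinct eigenvalues, and hence analytic eigenprojections. On a still smaller one, the intersections of their eigenspaces have constant dimension.

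For $G$ in $C$ with $m=T(G)\in U$, Lemma~\ref{lem:leading}(ii) and (S3) allow us to write $v(\,\cdot\,,G)=\xi(G)\cdot V(m,\cdot\,)$.

\begin{lem}\label{lem:split}
With this notation, $\xi(G)=\sum_j\xi_j(G)$ for unique vectors $\xi_j(G)\in\Xi_j(m)$. If $\xi_j(G)\neq0$, then there is a submanifold $\Sigma$ through $m$ such that
\begin{enumerate}
\item[(i)] its tangent space at $m$ is the orthogonal complement of a nonzero subspace of $\Xi_j(m)$;
\item[(ii)] the functional $\xi_j(G)\cdot V(m,\cdot\,)$ vanishes on $L_{m'}$ for every $m'$ in $\Sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $\xi(G)\neq0$. Write $v_\bx(\,\cdot\,,G)=\xi_\bx\cdot V(m,\cdot\,)$ for each $\bx$, and define $\eta(w)=\sup_\bx\xi_\bx\cdot w$. By Lemma~\ref{lem:leading}(iii), $\eta$ is a finite sublinear function on $V(m,C)=\RRR^d$, and $F\mapsto\eta(V(m,F))$ is additive on every cone $C_{m'}$.

Fix $s$ in $C_m$ and $z$ in $\RRR^d$, and let $m_\varepsilon=m-\varepsilon z$ for small $\varepsilon>0$. By (S2) there are elements $s_\varepsilon=s+O(\varepsilon)$ of $C_{m_\varepsilon}$, and
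\[
V(m,s_\varepsilon)=V(m,s_\varepsilon)-V(m_\varepsilon,s_\varepsilon)=\varepsilon H(m,s)z+O(\varepsilon^2).
\]
Likewise $V(m,\sigma(m_\varepsilon))=\varepsilon H_mz+O(\varepsilon^2)$. Apply additivity to $s_\varepsilon$ and $\sigma(m_\varepsilon)$, divide by $\varepsilon$ and let $\varepsilon\to0$. In terms of the invertible matrix $J=H_m(H(m,s)+H_m)^{-1}$, the result is
\begin{equation}\label{eq:J}
\eta(w)=\eta(Jw)+\eta(w-Jw)\qquad\forall w\in\RRR^d.
\end{equation}

Let $\Xi$ be the span of the $\xi_\bx$, and let $N=\{w:\eta(w)+\eta(-w)=0\}$. Since one $\xi_\bx$ is zero, $N$ is the annihilator of $\Xi$. Adding \eqref{eq:J} for $w$ and for $-w$ shows that $JN\subseteq N$. So $\eta$ and $J$ pass to the quotient $W=\RRR^d/N$, whose dual is $\Xi$.

The epigraph of $\eta$ over $W$ is a closed convex cone containing no line, so it is generated by its extreme rays \citep[Theorem~18.5]{rockafellar1970convex}. Hence every $w$ in $W$ can be written as
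\begin{equation}\label{eq:extreme}
w=\sum_iw_i\qquad\text{with}\qquad\eta(w)=\sum_i\eta(w_i),
\end{equation}
where each $(w_i,\eta(w_i))$ generates an extreme ray. By \eqref{eq:J}, each such $w_i$ is an eigenvector of $J$ on $W$. It is therefore an eigenvector of $J^{-1}-\mathrm{Id}=H(m,s)H_m^{-1}$. This holds for every $s$ in $C_m$, and hence for every $s$ in $L_m$.

It follows that $W$ is the direct sum of the joint eigenspaces $W_\beta$ of these operators. Grouping the terms in \eqref{eq:extreme} and using subadditivity gives $\eta(w)=\sum_\beta\eta(w_\beta)$, where $w_\beta$ is the component of $w$ in $W_\beta$. Dually, $\Xi$ is a direct sum of spaces $\Xi'_\beta$ on which $H_m^{-1}H(m,s)$ acts as $\beta(s)$. These lie in distinct principal spaces. Since $\xi(G)\in\Xi$, the first assertion follows, and each nonzero $\xi_j(G)$ belongs to one $\Xi'_\beta$.

Fix that $\beta$, and let $\omega(F)$ be the component of $V(m,F)$ in $W_\beta$. A sum of subadditive functions is additive only if each of them is, so $\eta\circ\omega$ is additive on every $C_{m'}$. We claim that, for $m'$ in $U$, if $\omega$ vanishes at one point $F$ of $C_{m'}$ then it vanishes at every point $F'$ of $C_{m'}$.

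Let $w=\omega(F')$, and choose $F''$ in $C$ with $\omega(F'')=-w$. By (S4) and (S2), the level set of $F+\varepsilon F''$ contains a point $F'_\varepsilon$ with $F'_\varepsilon\to F'$ as $\varepsilon\to0$. Applying additivity to $F+\varepsilon F''$ and $\varepsilon F'_\varepsilon$, and dividing by $\varepsilon$, gives
\[
\eta\big(-w+\omega(F'_\varepsilon)\big)=\eta(-w)+\eta\big(\omega(F'_\varepsilon)\big).
\]
In the limit $\eta(-w)+\eta(w)=0$, so $w=0$ in $W$, as claimed.

Finally, let $\Sigma$ be the set of $m'$ near $m$ with $\omega(\sigma(m'))=0$. It is defined by the equations $\xi\cdot V(m,\sigma(m'))=0$ for $\xi$ in $\Xi'_\beta$, whose differentials at $m$ are $-\xi^\top H_m$ by \eqref{eq:section}. The implicit function theorem gives (i). The claim and (S3) give (ii).
\end{proof}

Call an index $j$ \textit{active} if $\xi_j(G)\neq0$ for some $G$ in $C$ with $T(G)\in U$. At least one index is active. Indeed, for $m$ in $U$, the function $v(F_0,\sigma(m)+\varepsilon G_0)$ is a polynomial in $\varepsilon$ with nonzero leading coefficient, and (S4) applies for small $\varepsilon$. If $j$ is active, then (S2) and continuity give a section $G(m)\in C_m$, defined on a nonempty open subset of $U$, along which $\xi_j(G(m))\neq0$.

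\begin{lem}\label{lem:rank}
There are linearly independent functionals $\lambda$ and $\lambda'$, each of the form $\xi\cdot V(m,\cdot\,)$ for some $\xi$ and $m$, such that $(\lambda,\lambda')$ has rank at most one on $L_{m'}$ for all $m'$ in a nonempty open set.
\end{lem}

\begin{proof}
\textit{Case 1: some active $\Xi_j$ has dimension at least two.} We adapt the classical argument that a multiple principal curvature of a hypersurface is constant along its own principal directions. Let $\beta$ be the eigenvalue functional of $\Xi_j(m)$, and let $B_m$ be its kernel, a hyperplane in $L_m$. By (S1), each element of $B_m$ lies on a section $p=s-\beta(s)\sigma$ that takes values in these hyperplanes throughout $U$.

Let $p$ be any such section, and let $\zeta$ and $\zeta'$ be analytic vector fields in $\Xi_j$. By \eqref{eq:section}, $\partial_\zeta p$ and $\partial_{\zeta'}p$ lie in $L_m$. Differentiate $H(m,p)\zeta'=0$ along $\zeta$, differentiate $H(m,p)\zeta=0$ along $\zeta'$, and subtract. The second derivatives of $V$ cancel, leaving
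\[
H(m,p)(\partial_\zeta\zeta'-\partial_{\zeta'}\zeta)+\beta(\partial_\zeta p)\,H_m\zeta'-\beta(\partial_{\zeta'}p)\,H_m\zeta=0.
\]
At any given point, choose $\zeta'$ nonzero and orthogonal to $\zeta$, and multiply on the left by $\zeta'^\top$. The first term vanishes because $H(m,p)$ is symmetric, and the third vanishes by orthogonality. Hence $\partial_\zeta p\in B_m$.

If $E_0$ is a finite-dimensional subspace containing $Q_0,\dots,Q_d$, a frame of $B_m\cap E_0$ therefore satisfies a linear differential equation along each integral curve of $\zeta$. Its span is constant along the curve. Since $E_0$ is arbitrary, so is $B_m$.

Choose $G$ on a section as above, with $m=T(G)$, and put $\lambda=\xi_j(G)\cdot V(m,\cdot\,)$. By Lemma~\ref{lem:split}, $\lambda$ vanishes on $B_{m'}$ for $m'$ in $\Sigma$, and the tangent space of $\Sigma$ at $m$ together with $\Xi_j(m)$ spans $\RRR^d$. Flowing from $\Sigma$ along vector fields in $\Xi_j$ fills a neighbourhood of $m$. So $\lambda$ vanishes on $B_{m'}$ in that neighbourhood, and by analyticity for all $m'$ in $U$.

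By \eqref{eq:section} and (R2), $\lambda(G(m'))$ has nonzero differential at $m$. Choose a nearby point $G'$ of the section with $\lambda(G')\neq0$, and construct $\lambda'$ from $G'$ in the same way. Then $\lambda'\neq0$ and $\lambda'(G')=0$, so $\lambda$ and $\lambda'$ are independent. Both vanish on the hyperplane $B_{m'}$ of $L_{m'}$ for every $m'$ in $U$.

\medskip
\textit{Case 2: the active spaces, say $\Xi_1,\dots,\Xi_k$, all have dimension one.} Choose analytic vector fields $\zeta_j$ spanning them, and put $\lambda_j(m)=\zeta_j(m)\cdot V(m,\cdot\,)$. These $k$ functionals are independent, and $v(\,\cdot\,,G)$ lies in their span whenever $G\in C_m$ and $m\in U$.

We first show that
\begin{equation}\label{eq:one parameter}
\partial_z\lambda_j(m)\text{ is a multiple of }\lambda_j(m)\text{ whenever $z$ is orthogonal to }\zeta_j(m).
\end{equation}
For $m$ in a nonempty open set, Lemma~\ref{lem:split} provides a hypersurface $\Sigma$ through $m$, orthogonal to $\zeta_j(m)$, such that $\lambda_j(m)=\xi(m')\cdot V(m',\cdot\,)$ for $m'$ in $\Sigma$. The vector $\xi(m')$ is nonzero and continuous in $m'$. For any section $s$, differentiate $\lambda_j(m)(s(m'))=0$ along $\Sigma$. By \eqref{eq:section}, $\xi(m')^\top H(m',s(m'))$ annihilates the tangent space of $\Sigma$ at $m'$. So all the vectors $H(m',s(m'))\xi(m')$ are multiples of $H_{m'}\xi(m')$, and $\xi(m')$ lies in a principal space. By continuity this is $\Xi_j(m')$ when $m'$ is near $m$. Thus $\lambda_j(m')$ is proportional to $\lambda_j(m)$ along $\Sigma$. This proves \eqref{eq:one parameter} on an open set, and by analyticity on $U$.

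Now work near a point $m_0$ at which there is a section $G(m)\in C_m$ with $\xi_1(G(m))\neq0$. Rescale each $\zeta_j$ so that $\lambda_j(m)$ takes the value $1$ at a fixed element of $E$. The derivative in \eqref{eq:one parameter} is then zero. The functions $t_j(m)=\lambda_j(m)(\sigma(m_0))$ have the independent differentials $\zeta_j(m_0)^\top H_{m_0}$ at $m_0$. Complete them to analytic coordinates on a box $U'$ about $m_0$. The kernel of $\dd t_j$ is the orthogonal complement of $\zeta_j$, so on $U'$ we can write
\[
\lambda_j(m)=\ell_j(t_j(m)).
\]
For $G$ in $C_m$, the function $m'\mapsto\lambda_j(m')(G)$ has differential $\zeta_j(m)^\top H(m,G)\neq0$ at $m$. Hence
\begin{equation}\label{eq:simple root}
\ell_j'(t_j(m))(G)\neq0\qquad\forall G\in C_m.
\end{equation}
Shrinking $U'$, we may also assume that $t\mapsto\ell_1(t)(\sigma(m))$ is strictly monotone on the first side of the box, for every $m$ in $U'$.

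Next we show that, for $m$ in $U'$,
\begin{equation}\label{eq:span}
v(\,\cdot\,,G)\in\spn\{\lambda_1(m),\dots,\lambda_k(m)\}\qquad\text{whenever }G\in\bigcap_{j\leq k}\ker\lambda_j(m).
\end{equation}
Write $G=s_1-s_2$ with $s_1,s_2\in C$, and choose $s_3$ in $C$ such that $G_*=s_2+s_3\in C_m$. For small $\varepsilon>0$, the element $G_*+\varepsilon G$ belongs to $C$, and $m_\varepsilon=T(G_*+\varepsilon G)$ is close to $m$. Both $t_j(m)$ and $t_j(m_\varepsilon)$ are roots of $t\mapsto\ell_j(t)(G_*+\varepsilon G)$. By \eqref{eq:simple root} they are equal when $\varepsilon$ is small. So $v(\,\cdot\,,G_*+\varepsilon G)$ lies in the span in \eqref{eq:span} for all small $\varepsilon$. Its coefficient of highest degree in $\varepsilon$ is $v(\,\cdot\,,G)$, which proves \eqref{eq:span}.

Fix $m$ in $U'$ and let $E'=\bigcap_{2\leq j\leq k}\ker\lambda_j(m)$, with $E'=E$ if $k=1$. Let $m_t$ be obtained from $m$ by changing its first coordinate to $t$, so that $L_{m_t}\subseteq E'$. The restrictions of the $\ell_1(t)$ to $E'$ are nonzero, by independence of the $\lambda_j(m_t)$. They are pairwise nonproportional, because $\ell_1(t')(\sigma(m_t))=0$ only when $t'=t$. By \eqref{eq:span}, the restriction of $v(\,\cdot\,,G)$ to $E'$ is a multiple of that of $\ell_1(t)$ whenever $G\in E'\cap\ker\ell_1(t)$, and it is nonzero for $G=G(m_t)$.

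By Lemma~\ref{lem:pencil}, these restrictions span a space of dimension two. One of them vanishes on $L_m$, so the restrictions of all the $\ell_1(t)$ to $L_m$ span a space of dimension at most one. Since $m$ was arbitrary in $U'$, any two distinct functionals $\ell_1(t)$ and $\ell_1(t')$ serve as $\lambda$ and $\lambda'$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:vector}]
Let $\pi=(\lambda,\lambda')$ be given by Lemma~\ref{lem:rank}. Both components are expectations of integrable functions, and $\pi(\cP)$ spans $\RRR^2$. For any two sections $s$ and $s'$, the function $\det(\pi(s(m)),\pi(s'(m)))$ is analytic. By (S1) and the connectedness of $\cF$, the map $\pi$ has rank at most one on $L_m$ for every $m$ in $\cF$.

It remains to show that the convex cone $\pi(C_m)$ lies in a closed half-line from the origin. If not, there are $F,F'\in C_m$ with $\pi(F)=0$ and $\pi(F')\neq0$. Choose $F''$ in $\cP$ such that $\pi(F'')$ and $\pi(F')$ are independent. By (S4) and (S2), the level set of $F+\varepsilon F''$ contains a point $F'_\varepsilon$ with $F'_\varepsilon\to F'$ as $\varepsilon\to0$. Then $\pi$ has rank two on that level set for small $\varepsilon>0$, a contradiction. Taking $e(m)$ to be a unit vector along the half-line shows that $T$ contains a mean.
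\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Acz\'el and Dar\'oczy(1963)]{aczel1963verallgemeinerte}
Acz\'el, J. and Dar\'oczy, Z. (1963). \"Uber verallgemeinerte quasilineare Mittelwerte, die mit Gewichtsfunktionen gebildet sind. \textit{Publicationes Mathematicae Debrecen}, 10, 171--190.

\bibitem[Aznag et~al.(2026)]{aznag2026sample}
Aznag, A., Bowers, R., Cummings, R., Hartline, J., vonAllmen, M. and Waggoner, B. (2026). Sample complexity of peer prediction. arXiv:2608.16838.

\bibitem[Ben~Bouall\`egue(2021)]{ben2021verification}
Ben Bouall\`egue, Z. (2021). On the verification of the crossing-point forecast. \textit{Tellus A}, 73.

\bibitem[Ben~Bouall\`egue et~al.(2018)]{ben2018diagonal}
Ben Bouall\`egue, Z., Haiden, T. and Richardson, D.~S. (2018). The diagonal score: definition, properties, and interpretations. \textit{Quarterly Journal of the Royal Meteorological Society}, 144, 1463--1473.

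\bibitem[Byrne(2016)]{byrne2016note}
Byrne, S. (2016). A note on the use of empirical AUC for evaluating probabilistic forecasts. \textit{Electronic Journal of Statistics}, 10, 380--393. arXiv:1508.05503.

\bibitem[Dasgupta and Ghosh(2013)]{dasgupta2013crowdsourced}
Dasgupta, A. and Ghosh, A. (2013). Crowdsourced judgement elicitation with endogenous proficiency. \textit{Proceedings of the 22nd International Conference on World Wide Web}, 319--330.

\bibitem[Fissler and Ziegel(2016)]{fissler2016higher}
Fissler, T. and Ziegel, J.~F. (2016). Higher order elicitability and Osband's principle. \textit{Annals of Statistics}, 44, 1680--1707.

\bibitem[Gandin and Murphy(1992)]{gandin1992equitable}
Gandin, L.~S. and Murphy, A.~H. (1992). Equitable skill scores for categorical forecasts. \textit{Monthly Weather Review}, 120, 361--370.

\bibitem[Gneiting(2011)]{gneiting2011making}
Gneiting, T. (2011). Making and evaluating point forecasts. \textit{Journal of the American Statistical Association}, 106, 746--762.

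\bibitem[Gneiting and Raftery(2007)]{gneiting2007strictly}
Gneiting, T. and Raftery, A.~E. (2007). Strictly proper scoring rules, prediction, and estimation. \textit{Journal of the American Statistical Association}, 102, 359--378.

\bibitem[Hartline et~al.(2025)]{hartline2025perfectly}
Hartline, J., Hu, L. and Wu, Y. (2025). A perfectly truthful calibration measure. arXiv:2508.13100.

\bibitem[Hogan et~al.(2010)]{hogan2010equitability}
Hogan, R.~J., Ferro, C.~A.~T., Jolliffe, I.~T. and Stephenson, D.~B. (2010). Equitability revisited: why the ``equitable threat score'' is not equitable. \textit{Weather and Forecasting}, 25, 710--726.

\bibitem[Jolliffe and Stephenson(2008)]{jolliffe2008proper}
Jolliffe, I.~T. and Stephenson, D.~B. (2008). Proper scores for probability forecasts can never be equitable. \textit{Monthly Weather Review}, 136, 1505--1510.

\bibitem[Kong(2020)]{kong2020dominantly}
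Kong, Y. (2020). Dominantly truthful multi-task peer prediction with a constant number of tasks. \textit{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}, 2398--2411.

\bibitem[Kong(2026)]{kong2026limits}
Kong, Y. (2026). Limits of finite-sample dependence measures under data processing inequality. arXiv:2606.14225.

\bibitem[Lambert et~al.(2008)]{lambert2008eliciting}
Lambert, N.~S., Pennock, D.~M. and Shoham, Y. (2008). Eliciting properties of probability distributions. \textit{Proceedings of the 9th ACM Conference on Electronic Commerce}, 129--138.

\bibitem[Matheson and Winkler(1976)]{matheson1976scoring}
Matheson, J.~E. and Winkler, R.~L. (1976). Scoring rules for continuous probability distributions. \textit{Management Science}, 22, 1087--1096.

\bibitem[Murphy and Daan(1985)]{murphy1985forecast}
Murphy, A.~H. and Daan, H. (1985). Forecast evaluation. In \textit{Probability, Statistics, and Decision Making in the Atmospheric Sciences}, 379--437. Westview Press.

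\bibitem[Rockafellar(1970)]{rockafellar1970convex}
Rockafellar, R.~T. (1970). \textit{Convex Analysis}. Princeton University Press.

\bibitem[Rodwell et~al.(2010)]{rodwell2010new}
Rodwell, M.~J., Richardson, D.~S., Hewson, T.~D. and Haiden, T. (2010). A new equitable score suitable for verifying precipitation in numerical weather prediction. \textit{Quarterly Journal of the Royal Meteorological Society}, 136, 1344--1363.

\bibitem[Steinwart et~al.(2014)]{steinwart2014elicitation}
Steinwart, I., Pasin, C., Williamson, R.~C. and Zhang, S. (2014). Elicitation and identification of properties. \textit{Proceedings of the 27th Conference on Learning Theory}, 482--526.

\bibitem[Taggart and Loveday(2026)]{taggart2026equitable}
Taggart, R.~J. and Loveday, N. (2026). On equitable scoring functions and optimal forecasting behaviour. arXiv:2608.06710.

\bibitem[Zheng et~al.(2021)]{zheng2021limits}
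Zheng, S., Yu, F.-Y. and Chen, Y. (2021). The limits of multi-task peer prediction. arXiv:2106.03176.
\end{thebibliography}

\end{document}
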